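# Exact learning curves of spectral regularization methods: an equivalence between statistical kernel learning and ill-posed inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the learning curve of a spectral regularization method is determined by the underlying deterministic inverse problem. For every bounded kernel, every input distribution and every nonzero solution, the optimally tuned error of Tikhonov regularization or Landweber iteration is asymptotically equal, with constant one, to an explicit function of the singular values and the coefficients of the solution. No source condition, eigenvalue decay or assumption on the eigenfunctions is needed, and the noise only has to have finite variance. The result extends to monotone Lipschitz filters and, for power-law spectra, to spectral cut-off. It yields a conversion between the sample size $n$ and the noise level $\delta$ that holds for each individual solution, in both directions, for upper and lower rates, and with no loss of order. For regression functions outside the range of the operator, we find the exact smoothness threshold up to which the conjectured universality of power-law learning curves holds.

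**Key words.** linear ill-posed inverse problems, statistical kernel learning, spectral regularization, learning curves, converse results

**AMS subject classifications.** 62G20, 65J20, 68Q32, 47A55

## 1. Introduction

Spectral regularization is analyzed in terms of a noise level $\delta$ in inverse problems [11] and in terms of a sample size $n$ in kernel learning [3, 5, 6]. The first theory describes each solution individually: converse theorems say exactly which solutions are recovered at a given rate, for deterministic and for white noise [20, 1, 13]. The second mostly gives upper bounds that are optimal over a class. The obstacle is that a learning algorithm applies its filter to a random operator.

Guastavino and Benvenuto [12] asked which relation between $n$ and $\delta$ connects the two theories. They avoided the random operator by studying a hybrid estimator, which applies the filter to the exact operator. For this estimator they converted upper rates from $n$ to $\delta$ and lower rates from $\delta$ to $n$. Two things remained open. The hybrid and the learning estimator were only known to share upper bounds. Moreover, under polynomial eigenvalue decay, the conversion turned optimal rates into suboptimal ones.

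The first point is a form of the universality problem for learning curves. Does the error of a kernel method depend only on the eigenvalues and on the coefficients of the target, or also on the eigenfunctions? Velikanov, Panov and Yarotsky [24] conjectured universality for noisy data under power laws, and supported it in a Gaussian and a translation-invariant model. Li, Gan, Shi and Lin [16] proved exact asymptotics for analytic filters under conditions on the eigenvalues, the eigenfunctions and the target.

In this paper we prove the following.

- The learning estimator agrees to first order, coordinate by coordinate, with a centered hybrid estimator (Theorem 3.1).
- Optimally tuned learning curves are therefore universal, with no condition on eigenvalues, eigenfunctions or smoothness (Theorem 3.2). This is the main result. For polynomial spectra we also treat spectral cut-off and arbitrary parameter choice rules (Theorems 3.3 and 3.4).
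- Rates in $n$ and in $\delta$ correspond when $n\delta^2/\sigma^2$ equals the stable rank of the regularization operator (Theorem 3.5 and Corollary 3.6).
- If the eigenvalues decay like $j^{-b}$ and the squared target coefficients like $j^{-1-\alpha}$, then universality holds for all bounded kernels and all noise variances exactly when $\alpha>b-1$ (Corollary 3.8).

The first proof is a pointwise version of the fact that Lipschitz functions preserve Hilbert–Schmidt perturbations [4], which was used in learning theory in [10]. For smoothing splines, first-order representations of a similar kind appear in [22]. For rough targets we regard the random operator as a single operator on a space of random vectors and apply the commutator theorem of [21, 7].

Section 2 fixes the setting and reviews earlier results. Section 3 states the theorems, section 4 draws conclusions, and section 5 contains the proofs.

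## 2. Preliminaries

Let $\nu$ be a probability measure on a standard Borel space $\mathcal X$, let $\mathcal H_1$ be a real separable Hilbert space, and put $\mathcal H_2=L^2(\mathcal X,\nu)$. Let $x\mapsto\phi_x\in\mathcal H_1$ be measurable, with $0<\mathbb E\|\phi_X\|^2<\infty$ for $X\sim\nu$. Define $(Af)(x)=\langle f,\phi_x\rangle$ and $B=A^*A$. Our only standing assumption on the features is

$$\mathbb E\big(\|\phi_X\|^2\langle\phi_X,u\rangle^2\big)\le\kappa^2\langle Bu,u\rangle\qquad\text{for all }u\in\mathcal H_1.\tag{2.1}$$

This condition is familiar from stochastic approximation [2]. It holds for bounded kernels, $\|\phi_x\|\le\kappa$, which is the setting of [12]. It also holds for centered Gaussian features, with $\kappa^2=3\operatorname{tr}B$. Summing (2.1) over a basis and using Jensen's inequality gives $\operatorname{tr}B\le\kappa^2$.

Replacing $\mathcal H_1$ by $(\ker A)^\perp$, we assume that $B$ is injective. Its eigenvalues $\mu_1\ge\mu_2\ge\dots>0$, finite or infinite in number, correspond to an orthonormal basis $(e_j)$.

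### 2.1. Spectral regularization

A *filter* is a Borel function $s_\lambda$ on $[0,\infty)$ such that $s_\lambda$ and $r_\lambda(t)=1-ts_\lambda(t)$ are bounded. Put $\tau_\lambda(t)=\lambda/(t+\lambda)$. We measure the regularity of a filter at $\mu>0$ by

$$L_\lambda(\mu)=\sup_{t\ge0,\ t\ne\mu}\frac{\max\{|r_\lambda(t)-r_\lambda(\mu)|,\ \lambda|s_\lambda(t)-s_\lambda(\mu)|\}}{|\tau_\lambda(t)-\tau_\lambda(\mu)|}.\tag{2.2}$$

The parameter $\lambda$ ranges over a fixed interval $(0,\bar\lambda]$.

**Definition 2.1.** *A family of filters is called regular if*

1. *$0\le r_\lambda\le\tau_\lambda$;*
2. *$r_\lambda(t)$ is nondecreasing in $\lambda$ for each $t$;*
3. *there is $L$ such that $L_\lambda(\mu)\le L$ for all $\lambda$ and $\mu$.*

The third property says that $|r_\lambda'|$ and $\lambda|s_\lambda'|$ are at most $L\lambda/(t+\lambda)^2$. A regular family satisfies

$$\frac1{t+\lambda}\le s_\lambda(t)\le\frac L{t+\lambda}.\tag{2.3}$$

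Examples are Tikhonov regularization and its iterates ($r_\lambda=\tau_\lambda^m$), gradient flow ($r_\lambda(t)=e^{-t/\lambda}$), and the nonsmooth filter $s_\lambda(t)=1/\max\{t,\lambda\}$. Another is $r_\lambda(t)=(1-\varsigma t)_+^k$ with $k=\lceil1/(\varsigma\lambda)\rceil$ and $\bar\lambda=1/\varsigma$, which is Landweber iteration when $\varsigma\|\phi_x\|^2\le1$. Spectral cut-off, $s_\lambda(t)=t^{-1}\mathbf 1_{t\ge\lambda}$, is not regular and is treated separately.

### 2.2. Deterministic noise

Let $y=Af^\dagger$ and $f_\delta^\lambda=s_\lambda(B)A^*y^\delta$. The error of the optimally tuned method at $f^\dagger$ is

$$\mathcal D(\delta)=\inf_\lambda\ \sup_{\|y^\delta-y\|\le\delta}\|f_\delta^\lambda-f^\dagger\|.$$

For $p\in[0,\frac12]$ write $\|f\|_p=\|B^pf\|$. Thus $p=0$ gives the reconstruction error and $p=\frac12$ the prediction error. Put

$$\beta(\lambda)=\|r_\lambda(B)f^\dagger\|_p,\qquad a(\lambda)=\|s_\lambda(B)A^*\|,\qquad v(\lambda)=\|B^ps_\lambda(B)A^*\|_{HS}.$$

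For a regular family, $\beta$ is nondecreasing, while $a$ and $v$ are nonincreasing. For $p=0$, the symmetry of the noise ball and the triangle inequality give

$$\inf_\lambda\max\{\beta(\lambda),\delta a(\lambda)\}\le\mathcal D(\delta)\le\inf_\lambda\big(\beta(\lambda)+\delta a(\lambda)\big).\tag{2.4}$$

### 2.3. Random samples

We observe i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$, with $n\ge2$, $X_i\sim\nu$ and

$$Y_i=y(X_i)+\varepsilon_i,\qquad\mathbb E(\varepsilon_i\mid X_i)=0,\qquad\mathbb E(\varepsilon_i^2\mid X_i)=\sigma^2>0.$$

With $B_n=\frac1n\sum_i\phi_{X_i}\otimes\phi_{X_i}$, the learning estimator and its risk are

$$\hat f_n^\lambda=s_\lambda(B_n)\frac1n\sum_{i=1}^nY_i\phi_{X_i},\qquad\mathcal R_n(\lambda)=\mathbb E\|\hat f_n^\lambda-f^\dagger\|_p^2.$$

We compare this risk with

$$\mathcal P_n(\lambda)=\beta(\lambda)^2+w_n(\lambda)^2,\qquad w_n(\lambda)=\frac{\sigma v(\lambda)}{\sqrt n}.\tag{2.5}$$

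This quantity depends on the features and the solution only through $\mu_j$ and $f_j=\langle f^\dagger,e_j\rangle$. The *learning curve* and its spectral counterpart are

$$\mathcal L(n)=\inf_\lambda\mathcal R_n(\lambda)^{1/2},\qquad\bar{\mathcal L}(n)=\inf_\lambda\mathcal P_n(\lambda)^{1/2}.$$

### 2.4. Conditions on the solution and the spectrum

We exclude solutions that the method reproduces exactly at a positive parameter, by requiring

$$\beta(\lambda)>0\qquad\text{for all }\lambda.\tag{2.6}$$

For Tikhonov regularization, its iterates, gradient flow, and Landweber iteration with $\varsigma\mu_1<1$, this only means $f^\dagger\ne0$.

Some results use the decay condition

$$\mu_j\asymp j^{-b},\qquad b>1,\tag{2.7}$$

where $\asymp$ means equality up to constant factors. For a regular family, (2.3) and (2.7) give

$$a(\lambda)^2\asymp\lambda^{-1},\qquad v(\lambda)^2\asymp\sum_j\frac{\mu_j^{1+2p}}{(\mu_j+\lambda)^2}\asymp\lambda^{2p-1-1/b}.\tag{2.8}$$

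### 2.5. Existing results

Table 2.1 lists the closest results on the learning estimator. Those in the last row also reach very small values of $\lambda$, where (2.5) has to be corrected, and we do not treat that regime. Cheng [8] names spectral cut-off and filters of limited smoothness as open cases.

**Table 2.1.** *Earlier results on the error of the learning estimator.*

| Reference | Filters | Main conditions | Conclusion |
|---|---|---|---|
| [3, 5, 6] | Tikhonov or general | source condition, usually eigenvalue decay | upper rates, minimax optimality |
| [14, 19] | Tikhonov | bounded leverage or kernel | upper bounds |
| [17] | Tikhonov | Hölder kernel, eigenvalue decay | saturation rate |
| [16] | analytic | power laws, eigenfunction bounds | exact asymptotics |
| [9, 18, 8] | Tikhonov or analytic | distributional assumptions on the features | deterministic equivalents |

## 3. Equivalence between learning and regularization

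We introduce the *centered hybrid estimator*

$$\tilde f_n^\lambda=s_\lambda(B)(A^*y+\xi),\qquad\xi=\frac1n\sum_{i=1}^n\varepsilon_i\phi_{X_i}.\tag{3.1}$$

It is a tool for the analysis and cannot be computed from the data. Its risk is exactly $\mathcal P_n(\lambda)$, which for $p=0$ is the lower bound in [12, Lemma 5.1].

The hybrid estimator of [12] equals $\tilde f_n^\lambda+s_\lambda(B)(B_n-B)f^\dagger$, and the last term is in general as large as the noise term. We show that in the learning estimator this term cancels to first order.

### 3.1. Exact learning curves

Put $\omega(\lambda)=\langle\tau_\lambda(B)f^\dagger,f^\dagger\rangle$ and

$$\theta_n(\lambda)^2=\frac{\kappa^2}{4n\lambda}+\frac{6\kappa^2}{\sigma^2}\Big(1+\frac{\kappa^2}{n\lambda}\Big)\omega(\lambda).$$

By dominated convergence, $\omega(\lambda)\downarrow0$ as $\lambda\downarrow0$, for every $f^\dagger$. Hence $\theta_n(\lambda)\to0$ whenever $\lambda\to0$ and $n\lambda\to\infty$.

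**Theorem 3.1.** *For every filter, every $f^\dagger\in\mathcal H_1$ and every $j$,*

$$\mathbb E\langle\hat f_n^\lambda-\tilde f_n^\lambda,e_j\rangle^2\le L_\lambda(\mu_j)^2\,\theta_n(\lambda)^2\,\frac{\sigma^2\mu_j}{n(\mu_j+\lambda)^2}.\tag{3.2}$$

*For a regular family and every $p\in[0,\frac12]$,*

$$\mathbb E\|\hat f_n^\lambda-\tilde f_n^\lambda\|_p^2\le L^2\theta_n(\lambda)^2w_n(\lambda)^2,\qquad\left|\sqrt{\frac{\mathcal R_n(\lambda)}{\mathcal P_n(\lambda)}}-1\right|\le L\theta_n(\lambda).\tag{3.3}$$

The main result follows from this bound and from the fact that smaller parameters never help.

**Theorem 3.2.** *Let the family be regular, let $p\in[0,\frac12]$, and let $f^\dagger\in\mathcal H_1$ satisfy (2.6). If $n\lambda_n\to\infty$, then $\mathcal R_n(\lambda)/\mathcal P_n(\lambda)\to1$ uniformly in $\lambda\in[\lambda_n,\bar\lambda]$. Moreover,*

$$\lim_{n\to\infty}\frac{\mathcal L(n)}{\bar{\mathcal L}(n)}=1.\tag{3.4}$$

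In particular, every bounded kernel has asymptotically the same learning curve as Gaussian features with the same covariance.

Since (3.2) needs regularity only at the eigenvalue considered, it also applies to filters with jumps.

**Theorem 3.3.** *Consider spectral cut-off, let $p\in[0,\frac12]$, and assume that $j^b\mu_j$ converges to a positive limit, with $b>1$. There is $C$ such that, for every $f^\dagger\in\mathcal H_1$ and $\gamma\in(0,\frac14]$, there are $M,\lambda_0>0$ with*

$$(1-C\gamma)\,\mathcal P_n((1-\gamma)\lambda)\le\mathcal R_n(\lambda)\le(1+C\gamma)\,\mathcal P_n((1+2\gamma)\lambda)\tag{3.5}$$

*for $M/n\le\lambda\le\lambda_0$. If (2.6) holds, then so does (3.4).*

The next result shows that no parameter choice rule improves on $\bar{\mathcal L}$, even one that knows both the sample and $f^\dagger$.

**Theorem 3.4.** *Let the family be regular and $p=0$. Assume (2.6), (2.7), and that $\mathbb E(\varepsilon_1^4\mid X_1)$ is bounded. Then*

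$$\frac{\inf_\lambda\|\hat f_n^\lambda-f^\dagger\|}{\bar{\mathcal L}(n)}\to1\qquad\text{in probability}.$$

### 3.2. Conversion between $n$ and $\delta$

In this subsection the family is regular, $p=0$, and (2.6) holds.

**Theorem 3.5.** *Let $\rho_n=\mathcal L(n)/\bar{\mathcal L}(n)$, so that $\rho_n\to1$. Given $n$ and $\lambda$, define a noise level $\delta$ and an accuracy $\eta$ by*

$$\frac{n\delta^2}{\sigma^2}=\frac{\|s_\lambda(B)A^*\|_{HS}^2}{\|s_\lambda(B)A^*\|^2},\qquad\eta=\delta a(\lambda).\tag{3.6}$$

*Then*

$$\mathcal D(\delta)<\eta\ \Longrightarrow\ \mathcal L(n)<\sqrt2\,\rho_n\eta,\qquad\qquad\mathcal L(n)<\rho_n\eta\ \Longrightarrow\ \mathcal D(\delta)<2\eta.$$

Relation (3.6) does not involve $f^\dagger$. The two implications convert upper rates, and their contrapositives convert lower rates.

The ratio of norms in (3.6) is the stable rank of the regularization operator. It is the factor discarded in [12, (5.14)], where the operator norm is bounded by the Hilbert–Schmidt norm. It stays bounded when $A$ has finite rank, which explains why the rates matched there in that case.

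**Corollary 3.6.** *Assume (2.7). Let $\Phi$ be continuous and strictly increasing with $\Phi(0)=0$, and put $\Psi(t)=t^{1/2}\Phi(t)$ and $\Psi_b(t)=t^{1/2+1/(2b)}\Phi(t)$. For each individual $f^\dagger$,*

$$\mathcal D(\delta)\in O\big(\Phi(\Psi^{-1}(\delta))\big)\iff\mathcal L(n)\in O\big(\Phi(\Psi_b^{-1}(n^{-1/2}))\big).\tag{3.7}$$

*The same holds with $O$ replaced by $o$, $\Omega$ or $\Theta$. If in addition $r_\lambda(t)\le C(\lambda/t)^q$ and $0<\zeta<q$, then*

$$\mathcal L(n)\in O\big(n^{-\frac{\zeta}{2\zeta+1+1/b}}\big)\iff\mathcal D(\delta)\in O\big(\delta^{\frac{2\zeta}{2\zeta+1}}\big)\iff\sum_{\mu_j\le t}f_j^2\in O(t^{2\zeta}).\tag{3.8}$$

The second equivalence in (3.8) is classical [20, 1], and the first carries it over to learning. From the same learning rate, [12, Table 3.1] obtains the slower rate $\delta^{2\zeta/(2\zeta+1+2/b)}$.

Saturation carries over as well. For Tikhonov regularization and $f^\dagger\ne0$ we have $\beta(\lambda)\ge c\lambda$. Hence $\mathcal L(n)\in\Omega(n^{-1/(3+1/b)})$ for every bounded kernel satisfying (2.7). Under the assumptions of Theorem 3.4, this lower bound applies to every parameter choice rule.

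### 3.3. Data outside the range of the operator

Now let $y$ lie in the closure of the range of $A$, with coefficients $y_j=\langle y,Ae_j\rangle/\sqrt{\mu_j}$. We take $p=\frac12$ and extend the definitions by

$$\mathcal R_n(\lambda)=\mathbb E\|A\hat f_n^\lambda-y\|^2,\qquad\beta(\lambda)^2=\sum_jr_\lambda(\mu_j)^2y_j^2.$$

Let $K(\lambda)$ be the smallest $K\ge1$ such that

$$\mathbb E\big(\langle(B+\lambda)^{-1}\phi_X,\phi_X\rangle\,g(X)^2\big)\le K\|g\|^2\tag{3.9}$$

for all $g$ in the range of $A$. By Fatou's lemma, (3.9) then holds on the closure of the range.

Condition (2.1) gives $K(\lambda)\le\max\{1,\kappa^2/\lambda\}$. Under (2.7), Gaussian features and uniformly bounded eigenfunctions both give $K(\lambda)\in O(\lambda^{-1/b})$.

**Theorem 3.7.** *Let the family be regular, put $\Lambda=\log(e+\kappa^2/\lambda)$, and assume $n\ge156K(\lambda)\Lambda$. Then, with a universal constant $C$,*

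$$\mathbb E\|A(\hat f_n^\lambda-\tilde f_n^\lambda)\|^2\le CL^2\frac{K(\lambda)}n\Big(w_n(\lambda)^2+\Lambda^2\sum_j\tau_\lambda(\mu_j)^2y_j^2\Big).\tag{3.10}$$

**Corollary 3.8.** *Let the family be regular, and assume (2.7) and $y_j^2\asymp j^{-1-\alpha}$ with $\alpha>0$.*

1. *If $\alpha>b-1$, then (3.4) holds for every feature map satisfying (2.1). More generally, it holds if $K(\lambda)\in O(\lambda^{-k})$ for some $k\in(0,1]$ with $\alpha>bk-1$.*
2. *If $\alpha<b-1$, there is a bounded kernel with the given $(\mu_j)$ and $(y_j)$ for which $\mathcal L(n)/\bar{\mathcal L}(n)\to\infty$.*
3. *If $\alpha=b-1$, there is such a kernel for which (3.4) fails for all sufficiently small $\sigma$.*

For optimally tuned regular filters, this determines exactly when the universality conjectured in [24] holds across all bounded kernels.

## 4. Conclusion

For noisy data generated by an element of $\mathcal H_1$, random sampling has no first-order effect on a well-tuned regular spectral method beyond the variance term in (2.5). Learning and deterministic regularization share the same bias. They differ only in that noise is propagated by the Hilbert–Schmidt norm in one case and by the operator norm in the other. The ratio of these norms gives the relation between $n$ and $\delta$ sought in [12], and rates, converse results and saturation all pass through it. The eigenfunctions matter only for rougher targets, and under power laws the transition occurs at $\alpha=b-1$.

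We have not treated noise-free data or nonlinear methods such as conjugate gradients.

## 5. Proofs

We drop $\lambda$ from the notation when it is fixed, and write

$$f=f^\dagger,\quad D=B_n-B,\quad G=(B+\lambda)^{-1},\quad G_n=(B_n+\lambda)^{-1},\quad T=\lambda G,\quad T_n=\lambda G_n.$$

Let $\mathbb E_{\mathbf x}$ denote expectation conditional on $X_1,\dots,X_n$. We have $\mathbb E_{\mathbf x}\xi=0$ and, using (2.1),

$$\mathbb E_{\mathbf x}\langle\xi,u\rangle^2=\frac{\sigma^2}n\langle B_nu,u\rangle,\qquad\mathbb E\|Du\|^2\le\frac{\kappa^2}n\langle Bu,u\rangle.\tag{5.1}$$

When $y=Af$,

$$\hat f-f=-r(B_n)f+s(B_n)\xi,\qquad\tilde f-f=-r(B)f+s(B)\xi.\tag{5.2}$$

We call the two summands the signal part and the noise part. They are orthogonal in mean square.

### 5.1. Proofs of Theorems 3.1 and 3.2

Split the sample into two halves, each of size at least $n/3$, with empirical covariance operators $B'$ and $B''$. Then $B_n\succeq B'/3$ and $B_n\succeq B''/3$.

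We say that a random variable $Z\ge0$ has the *split bound* $z$ if $Z\le\min\{Z',Z''\}$, where $Z'$ depends only on the inputs in the first half, $Z''$ depends only on those in the second, and $\mathbb EZ',\mathbb EZ''\le z$.

**Lemma 5.1.**

(a) *Let $Z$ have the split bound $z$. If $S=\sum_ig(X_i)$ with $g:\mathcal X\to\mathcal H_1$ centered and square integrable, then $\mathbb E(Z\|S\|^2)\le2z\,\mathbb E\|S\|^2$. If $g$ is real and nonnegative, then $\mathbb E(Zg(X_i))\le z\,\mathbb Eg(X_i)$.*

(b) *The variable $\langle T_nf,f\rangle$ has the split bound $3(1+\kappa^2/(n\lambda))\,\omega(\lambda)$.*

*Proof.* (a) Write $S=S'+S''$ according to the halves. Then

$$Z\|S\|^2\le2Z''\|S'\|^2+2Z'\|S''\|^2.$$

Now use independence and $\mathbb E\|S\|^2=\mathbb E\|S'\|^2+\mathbb E\|S''\|^2$. For the second claim, note that $X_i$ is independent of one of $Z'$ and $Z''$.

(b) The resolvent identity gives $G_n=G-GDG+GDG_nDG$. By (5.1),

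$$\mathbb E\langle G_nf,f\rangle\le\langle Gf,f\rangle+\lambda^{-1}\mathbb E\|DGf\|^2\le\Big(1+\frac{\kappa^2}{n\lambda}\Big)\langle Gf,f\rangle.\tag{5.3}$$

Related bounds appear in [19]. Since inversion reverses the operator order, $T_n\preceq3\lambda(B'+3\lambda)^{-1}$, and likewise for $B''$. Apply (5.3) to each half with parameter $3\lambda$, and use $\tau_{3\lambda}\le3\tau_\lambda$. ∎

*Proof of Theorem 3.1.* We may assume $L_j:=L_\lambda(\mu_j)<\infty$. Let $\psi$ be $r$ or $\lambda s$. Since $|\tau(t)-\tau(\mu_j)|=\tau(t)|t-\mu_j|/(\mu_j+\lambda)$, we can write

$$\psi(t)-\psi(\mu_j)=\frac{\tau(t)\,q(t)\,(t-\mu_j)}{\mu_j+\lambda}\qquad\text{with }|q|\le L_j.$$

Because $(B_n-\mu_j)e_j=De_j$, it follows that

$$\big(\psi(B_n)-\psi(B)\big)e_j=\frac{T_n\,q(B_n)\,De_j}{\mu_j+\lambda}.\tag{5.4}$$

By (5.1) and (5.2),

$$\mathbb E_{\mathbf x}\langle\hat f-\tilde f,e_j\rangle^2=\big\langle f,(r(B_n)-r(B))e_j\big\rangle^2+\frac{\sigma^2}n\big\|B_n^{1/2}(s(B_n)-s(B))e_j\big\|^2.$$

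Insert (5.4), and use $\|T_nf\|^2\le\langle T_nf,f\rangle$ and $\|B_n^{1/2}G_n\|^2\le1/(4\lambda)$. This gives

$$\mathbb E_{\mathbf x}\langle\hat f-\tilde f,e_j\rangle^2\le\frac{L_j^2\|De_j\|^2}{(\mu_j+\lambda)^2}\Big(\langle T_nf,f\rangle+\frac{\sigma^2}{4n\lambda}\Big).$$

Lemma 5.1 and $\mathbb E\|De_j\|^2\le\kappa^2\mu_j/n$ now yield (3.2).

For a regular family, multiply (3.2) by $\mu_j^{2p}$, sum over $j$, and use the lower bound in (2.3). This proves the first part of (3.3). The second follows from the triangle inequality in mean square, since $w_n^2\le\mathcal P_n$. ∎

*Proof of Theorem 3.2.* **Step 1: parameters above $\lambda_n$.** Fix $\lambda_0>0$. On $[\lambda_n,\lambda_0]$ we have $\theta_n^2\le6\kappa^2\omega(\lambda_0)/\sigma^2+o(1)$. On $[\lambda_0,\bar\lambda]$, the factor $\theta_n$ is bounded and $w_n^2/\mathcal P_n\le w_n(\lambda_0)^2/\beta(\lambda_0)^2\to0$. Letting $n\to\infty$ and then $\lambda_0\to0$, we obtain from (3.3)

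$$\sup_{\lambda\ge\lambda_n}\frac{\mathbb E\|\hat f_n^\lambda-\tilde f_n^\lambda\|_p^2}{\mathcal P_n(\lambda)}\to0.\tag{5.5}$$

This proves the first claim.

**Step 2: a pathwise bound below $\lambda_n$.** For each fixed $M$ we have $M\omega(M/n)\to0$. A diagonal argument gives $\lambda_n\to0$ with $n\lambda_n\to\infty$ and $n\lambda_n\omega(\lambda_n)\to0$. Let $\lambda\le\lambda_n$ and consider the conditional risk

$$R(\lambda)=\|r_\lambda(B_n)f\|_p^2+\frac{\sigma^2}n\|B^ps_\lambda(B_n)B_n^{1/2}\|_{HS}^2.\tag{5.6}$$

Its second term is nonincreasing in $\lambda$. For the first term, note that

$$0\le r_{\lambda_n}-r_\lambda\le(1-r_\lambda)\,r_{\lambda_n}=t\,s_\lambda\,r_{\lambda_n}.$$

Hence $r_{\lambda_n}-r_\lambda=\sqrt t\,s_\lambda\,q$ for a function $q$ with $q^2\le t\,r_{\lambda_n}^2\le\lambda_n\tau_{\lambda_n}$. Put $Z=\langle\tau_{\lambda_n}(B_n)f,f\rangle$. Then

$$\|(r_{\lambda_n}-r_\lambda)(B_n)f\|_p^2\le\|B^ps_\lambda(B_n)B_n^{1/2}\|^2\,\lambda_nZ\le R(\lambda)\frac{n\lambda_nZ}{\sigma^2},$$

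and the triangle inequality gives

$$R(\lambda_n)^{1/2}\le R(\lambda)^{1/2}\big(1+\sigma^{-1}\sqrt{n\lambda_nZ}\big).\tag{5.7}$$

The same computation with $B$ in place of $B_n$ shows that $\mathcal P_n(\lambda)\ge(1-o(1))\mathcal P_n(\lambda_n)$, uniformly in $\lambda\le\lambda_n$.

**Step 3: taking expectations.** By (5.7), $R(\lambda)\ge(1-\Xi)R(\lambda_n)$, where $\Xi=\min\{1,2\sigma^{-1}\sqrt{n\lambda_nZ}\}$. By Lemma 5.1(b) and Jensen's inequality, $\Xi$ has a split bound $z_n\to0$. At the parameter $\lambda_n$,

$$\mathbb E_{\mathbf x}\|\tilde f-f\|_p^2=\beta^2+\frac{\sigma^2}{n^2}\sum_i\|s(B)\phi_{X_i}\|_p^2.$$

Using Lemma 5.1(a) and (5.5), we get

$$\mathbb E\big(\Xi R(\lambda_n)\big)\le2\,\mathbb E\|\hat f-\tilde f\|_p^2+2z_n\mathcal P_n(\lambda_n)=o(\mathcal P_n(\lambda_n)).$$

Thus $\mathcal R_n(\lambda)\ge(1-o(1))\mathcal R_n(\lambda_n)$, uniformly in $\lambda\le\lambda_n$. Restricting both infima to $\lambda\ge\lambda_n$ therefore changes them by factors tending to one, and (3.4) follows from Step 1. ∎

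### 5.2. Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Constants $C$ do not depend on $\gamma$. Let $W=\{j:|\mu_j-\lambda|\le\gamma\lambda\}$, and let $P$ be the orthogonal projection onto the span of $\{e_j:j\in W\}$.

The assumption on $\mu_j$ gives, as $\lambda\to0$,

$$v(\lambda)^2=\sum_{\mu_j\ge\lambda}\mu_j^{2p-1}=(c+o(1))\lambda^{2p-1-1/b}$$

for some $c>0$. For small $\lambda$, three facts follow:

- $|W|\le C\gamma\lambda^{-1/b}$;
- $w_n$ varies by a factor at most $1+C\gamma$ on $[(1-\gamma)\lambda,(1+2\gamma)\lambda]$;
- the sum in (2.8) is at most $Cv(\lambda)^2$.

*Outside the window.* As functions of $\tau$, both $r$ and $\lambda s$ take values in $[0,1]$ and are $4$-Lipschitz on each side of $\tau=\frac12$. For $j\notin W$ we have $|\tau(\mu_j)-\frac12|\ge\gamma/5$, so $L_\lambda(\mu_j)\le5/\gamma$.

Choose $M$ and $\lambda_0$ so that $\theta_n\le\gamma^2$ on $[M/n,\lambda_0]$. By (3.2),

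$$\Big|\big(\mathbb E\|(I-P)(\hat f-f)\|_p^2\big)^{1/2}-Q^{1/2}\Big|\le C\gamma w_n(\lambda),\tag{5.8}$$

where

$$Q=\mathbb E\|(I-P)(\tilde f-f)\|_p^2=\beta((1-\gamma)\lambda)^2+\frac{\sigma^2}n\sum_{\mu_j>(1+\gamma)\lambda}\mu_j^{2p-1}.$$

This gives the lower bound in (3.5).

*Inside the window.* Since $ts(t)^2\le1/\lambda$, the noise part contributes at most

$$((1+\gamma)\lambda)^{2p}\,\frac{\sigma^2|W|}{n\lambda}\le C\gamma w_n^2.$$

For the signal part, $Pr(B)(I-P)=0$ implies

$$\|Pr(B_n)f\|\le\|Pf\|+\|(r(B_n)-r(B))(I-P)f\|.$$

By (5.4) and Minkowski's inequality, the root mean square of the last term is at most

$$\frac{5\kappa}{\gamma\sqrt n}\sum_j\frac{|f_j|\sqrt{\mu_j}}{\mu_j+\lambda}.$$

This sum is $o(\lambda^{-(1+1/b)/2})$. Indeed, its first $J$ terms stay bounded, and by Cauchy–Schwarz the remainder is at most $C(\sum_{j>J}f_j^2)^{1/2}\lambda^{-(1+1/b)/2}$. After decreasing $\lambda_0$, we obtain

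$$\mathbb E\|P(\hat f-f)\|_p^2\le(1+C\gamma)\|Pf\|_p^2+C\gamma w_n^2.$$

Together with (5.8) and $\beta((1-\gamma)\lambda)^2+\|Pf\|_p^2\le\beta((1+2\gamma)\lambda)^2$, this proves the upper bound in (3.5).

*The optimal parameter.* Assume (2.6), and let $\lambda_n=n^{-\rho}$ with $b/(b+1)<\rho<1$. Since $\beta(\lambda)\le\lambda^p\|f\|$, the choice $\lambda=n^{-b/(b+1)}$ shows that $\bar{\mathcal L}(n)=o(w_n(\lambda_n))$. Also $\bar{\mathcal L}(n)\to0$.

For $\lambda\le\lambda_n$, the risk $\mathcal R_n(\lambda)$ is at least its noise part at $\lambda_n$. By (3.5) with $f^\dagger=0$, that part is of order $w_n(\lambda_n)^2$.

For $\lambda\ge\lambda_0$, choose $j$ with $f_j\ne0$ and $\mu_j<\lambda_0/2$. Then (3.2) gives $\mathbb E\langle\hat f,e_j\rangle^2=O(1/n)$ uniformly in $\lambda$, so $\mathcal R_n(\lambda)$ stays bounded away from zero.

In both ranges, $\mathcal R_n$ and $\mathcal P_n$ are much larger than $\bar{\mathcal L}(n)^2$. Now (3.4) follows from (3.5) by letting $\gamma\to0$. ∎

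*Proof of Theorem 3.4.* The argument uses the ordering of the family, in the spirit of [15]. Write

$$\ell=\bar{\mathcal L}(n),\qquad\hat\beta(\lambda)=\|r_\lambda(B_n)f\|,\qquad\hat w(\lambda)=\|s_\lambda(B_n)\xi\|.$$

We have $\ell\to0$, and $n\ell^2\to\infty$ by (2.6) and (2.8). Define $\lambda_-$ by $\lambda_-^{-1-1/b}=Mn\ell^2$, with $M$ fixed so that $5\ell\le w_n(\lambda_-)\le C\ell$. Then $\lambda_-\to0$ and

$$\frac1{n\lambda_-}=M\ell^2\lambda_-^{1/b}=o(\ell^2).$$

*Fixed parameters.* Let $J=[\lambda_-,\bar\lambda]$. Splitting $J$ at a small $\lambda_0$, as in the proof of (5.5), gives $\sup_J\theta_nw_n=o(\ell)$. So by (3.3), the signal and noise parts of $\hat f-\tilde f$ both have mean square $o(\ell^2)$, uniformly on $J$.

The vectors $z_i=\varepsilon_is(B)\phi_{X_i}$ are i.i.d. and centered. By (2.1) and (2.3), $\mathbb E\|z_1\|^4\le Cv^2/\lambda^2$ and $\mathbb E\langle z_1,z_2\rangle^2\le Cv^2/\lambda$. Hence, uniformly on $J$,

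$$\operatorname{Var}\|s(B)\xi\|^2\le\frac{\mathbb E\|z_1\|^4}{n^3}+\frac{2\,\mathbb E\langle z_1,z_2\rangle^2}{n^2}=o(\ell^4),$$

$$\mathbb E\langle r(B)f,s(B)\xi\rangle^2\le\frac{C\beta^2}{n\lambda}=o(\ell^2)\,\beta^2.$$

Consequently, along any deterministic sequence of parameters in $J$,

$$\hat\beta=\beta+o_{\mathbb P}(\ell),\qquad\hat w=w_n+o_{\mathbb P}(\ell),\tag{5.9}$$

and, if also $\beta\le5\ell$,

$$\|\hat f-f\|=\mathcal P_n^{1/2}+o_{\mathbb P}(\ell).\tag{5.10}$$

Applying (5.10) to near-minimizers of $\mathcal P_n$ gives the upper bound in the theorem.

*Uniformity.* The four functions in (5.9) are monotone in $\lambda$. The Glivenko–Cantelli bracketing argument, with one-sided limits at jumps, therefore gives

$$\sup_J|\hat w-w_n|+\sup_J\big|\min\{\hat\beta,6\ell\}-\min\{\beta,6\ell\}\big|=o_{\mathbb P}(\ell).\tag{5.11}$$

Monotonicity also gives $\min\{\beta(\lambda),w_n(\lambda)\}\le\ell$ for every $\lambda$. Thus, with probability tending to one,

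$$\|\hat f_n^\lambda-f\|\ge|\hat\beta(\lambda)-\hat w(\lambda)|\ge2\ell$$

for all $\lambda$ such that $\lambda\le\lambda_-$ or $\beta(\lambda)\ge5\ell$.

Fix $\gamma>0$. Divide the remaining parameters into $O(\gamma^{-2})$ intervals on which $\beta^2$ and $w_n^2$ vary by at most $\gamma^2\ell^2$. For $0\le x\le x'$ we have $(x'-x)^2\le x'^2-x^2$. So, uniformly over $\lambda,\lambda'$ in the same interval, (5.11) gives

$$\|\hat f_n^\lambda-\hat f_n^{\lambda'}\|\le|\hat\beta(\lambda)^2-\hat\beta(\lambda')^2|^{1/2}+|\hat w(\lambda)^2-\hat w(\lambda')^2|^{1/2}\le(2\gamma+o_{\mathbb P}(1))\ell.$$

Apply (5.10) at one point of each interval. This yields $\inf_\lambda\|\hat f_n^\lambda-f\|\ge(1-2\gamma-o_{\mathbb P}(1))\ell$, and $\gamma$ is arbitrary. ∎

### 5.3. Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* By (3.6), $\eta=\delta a(\lambda)=w_n(\lambda)$.

Suppose $\mathcal D(\delta)<\eta$. By (2.4), some $\lambda'$ satisfies $\beta(\lambda')<\eta$ and $a(\lambda')<a(\lambda)$. Then $\lambda'>\lambda$, so $\beta(\lambda)<\eta$ and $\bar{\mathcal L}(n)<\sqrt2\,\eta$.

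Suppose $\bar{\mathcal L}(n)<\eta$. The same argument with $w_n$ in place of $\delta a$ gives $\beta(\lambda)<\eta$. By (2.4), $\mathcal D(\delta)<2\eta$.

Finally, $\rho_n\to1$ by Theorem 3.2. ∎

*Proof of Corollary 3.6.* By Theorem 3.2 we may replace $\mathcal L$ by $\bar{\mathcal L}$. We may also let $n$ be real. Indeed, $\bar{\mathcal L}(n)$ and $\Phi(\Psi_b^{-1}(n^{-1/2}))$ are both nonincreasing in $n$, and both become nondecreasing after multiplication by $\sqrt n$.

Put $c=1+1/b$. For small $t$, (2.4) and (2.8) give

$$E(t):=\frac{\mathcal D(\Psi(t))}{\Phi(t)}\asymp\inf_\lambda\max\Big\{\frac{\beta(\lambda)}{\Phi(t)},\Big(\frac t\lambda\Big)^{1/2}\Big\},$$

$$F(t):=\frac{\bar{\mathcal L}(\Psi_b(t)^{-2})}{\Phi(t)}\asymp\inf_\lambda\max\Big\{\frac{\beta(\lambda)}{\Phi(t)},\Big(\frac t\lambda\Big)^{c/2}\Big\}.$$

Hence $F\le C\max\{E,E^c\}$ and $E\le C\max\{F,F^{1/c}\}$. As $t\to0$, one of $E,F$ is bounded, tends to zero, or stays away from zero exactly when the other does. This proves (3.7) and its variants.

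For $\Phi(t)=t^\zeta$, the formula for $F$ and the monotonicity of $\beta$ show that $F$ is bounded if and only if $\beta(\lambda)\in O(\lambda^\zeta)$. By (2.3), $r_\lambda\ge\frac12$ on $[0,\lambda/(2L)]$, so this implies the last condition in (3.8). Conversely, that condition and a dyadic decomposition of the spectrum give

$$\beta(\lambda)^2\le C\sum_{k\ge0}4^{-kq}(2^k\lambda)^{2\zeta}\le C\lambda^{2\zeta}.\qquad∎$$

### 5.4. Proofs of Theorem 3.7 and Corollary 3.8

We use two published results.

**Matrix Bernstein inequality** [23, Theorem 7.7.1]. Let $S_i$ be independent centered symmetric matrices with $\lambda_{\max}(S_i)\le1$ and $\sum_i\mathbb ES_i^2\preceq V$. For $t\ge\|V\|^{1/2}+\frac13$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iS_i\Big)\ge t\Big)\le4\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+t/3}\Big).$$

**Commutator inequality** [21, 7]. Let $H$ be bounded and self-adjoint, let $U$ be bounded, and let $g:\mathbb R\to\mathbb R$ be Lipschitz. If $HU-UH$ belongs to the Schatten class $S_q$ with $2\le q<\infty$, then, with a universal constant $C$,

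$$\|g(H)U-Ug(H)\|_{S_q}\le Cq\operatorname{Lip}(g)\,\|HU-UH\|_{S_q}.$$

Taking $H=H_1\oplus H_2$ gives the same inequality for $g(H_1)U-Ug(H_2)$ when $U$ maps one Hilbert space to another. Real spaces are covered by complexification.

Write $K=K(\lambda)$ and $\Gamma=\|G^{-1/2}G_n^{1/2}\|^2$, so that $\Gamma\le1+\kappa^2/\lambda$. For $g\in\mathcal H_2$ put

$$\Delta g=\frac1n\sum_ig(X_i)\phi_{X_i}-A^*g.$$

Note that $\Delta(Au)=Du$.

**Lemma 5.2.** *If $n\ge156K\Lambda$ and $g$ lies in the closure of the range of $A$, then*

$$\mathbb E\big((1+\Gamma^2)\|G^{1/2}\Delta g\|^2\big)\le146\,\frac Kn\|g\|^2.$$

*Proof.* Define $\Gamma'$ and $\Gamma''$ like $\Gamma$, using $B'$ and $B''$. Then $\Gamma\le3\min\{\Gamma',\Gamma''\}$.

Let the first half have size $n'\ge n/3$, and put $S_i=G^{1/2}(B-\phi_{X_i}\otimes\phi_{X_i})G^{1/2}$. Then $S_i\preceq I$, and $\mathbb ES_i^2\preceq KBG$ by (3.9). If the sum of the $S_i$ over the first half is at most $(n'/2)I$, then $\Gamma'\le2$.

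Take $V=n'K(BG+e_1\otimes e_1)$. It satisfies $n'K\le\|V\|\le2n'K$ and $\operatorname{tr}V/\|V\|\le1+\kappa^2/\lambda$. Apply the Bernstein inequality with $t=n'/2$ to the compressions to $\operatorname{span}\{e_1,\dots,e_m\}$, and let $m$ increase. This gives

$$\mathbb P(\Gamma'>2)\le4(1+\kappa^2/\lambda)\,e^{-n/(52K)}\le4(1+\kappa^2/\lambda)^{-2}.$$

Since $\Gamma'\le1+\kappa^2/\lambda$, we get $\mathbb E\Gamma'^2\le8$, and likewise for $\Gamma''$. Thus $1+\Gamma^2$ has the split bound $73$.

By (3.9), $\mathbb E\|G^{1/2}\Delta g\|^2\le K\|g\|^2/n$. Lemma 5.1(a) completes the proof. ∎

*Proof of Theorem 3.7.* Put $f_0=GA^*y$, $h=y-Af_0$ and $m(t)=(t+\lambda)s(t)$. Then $A^*h=\lambda f_0$ and $\|h\|^2=\sum_j\tau(\mu_j)^2y_j^2$. Since $\frac1n\sum_iy(X_i)\phi_{X_i}=(B_n+\lambda)f_0+\Delta h$, we have

$$\hat f-\tilde f=(s(B_n)-s(B))\xi+s(B_n)\Delta h+(m(B_n)-m(B))f_0.\tag{5.12}$$

*First term.* By (5.4),

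$$\|B_n^{1/2}(s(B_n)-s(B))e_j\|^2\le\frac{L^2\,\Gamma\,\|G^{1/2}De_j\|^2}{(\mu_j+\lambda)^2}.$$

Multiply by $\sigma^2\mu_j/n$, take expectations using Lemma 5.2, and sum over $j$. By (5.1) and (2.3), the mean square prediction norm of the first term is at most $CL^2(K/n)w_n^2$.

*Second term.* We have $s(B_n)=G_n^{1/2}m(B_n)G_n^{1/2}$ and $|m|\le L$. Hence $\|As(B_n)\Delta h\|\le L\Gamma\|G^{1/2}\Delta h\|$. By Lemma 5.2, its mean square is at most $CL^2(K/n)\|h\|^2$.

*Third term.* Let $\mathbf H=L^2(\nu^{\otimes n};\mathcal H_1)$, and let $\mathbf T$ be multiplication by $T_n$ on $\mathbf H$. This is a bounded self-adjoint operator. Define $U:\mathcal H_1\to\mathbf H$ by

$$Uu=\lambda^{-1}\Gamma^{1/2}G_n^{-1/2}G^{-1/2}u.$$

It is bounded because $\Gamma$ is bounded and $\mathbb EB_n=B$. The resolvent identity gives

$$(\mathbf TU-UT)u=-\Gamma^{1/2}G_n^{1/2}DG^{1/2}u.$$

By Lemma 5.2,

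$$\|(\mathbf TU-UT)u\|_{\mathbf H}^2\le\mathbb E\big(\Gamma^2\|G^{1/2}DG^{1/2}u\|^2\big)\le C\frac Kn\langle BGu,u\rangle.$$

So the $j$th squared singular value of $\mathbf TU-UT$ is at most $C(K/n)\,\mu_j/(\mu_j+\lambda)$. With $q=2\Lambda$,

$$\|\mathbf TU-UT\|_{S_q}\le C\sqrt{K/n}\,(\kappa^2/\lambda)^{1/q}\le C\sqrt{K/n}.$$

Since $m=1-r+\lambda s$, we have $m=g\circ\tau$ for a $2L$-Lipschitz function $g$ on $\mathbb R$. By polynomial approximation, $g(\mathbf T)$ is multiplication by $m(B_n)$. The commutator inequality therefore gives

$$\|g(\mathbf T)U-Ug(T)\|\le CL\Lambda\sqrt{K/n}.$$

Apply this operator to $u=\lambda G^{1/2}f_0=G^{1/2}A^*h$, which has norm at most $\|h\|$. The image is $\Gamma^{1/2}G_n^{-1/2}(m(B_n)-m(B))f_0$. Since $\|Az\|^2\le\Gamma\|G_n^{-1/2}z\|^2$ for all $z$, we conclude that

$$\mathbb E\|A(m(B_n)-m(B))f_0\|^2\le CL^2\Lambda^2\frac Kn\|h\|^2.$$

Adding the three bounds proves (3.10). ∎

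*Proof of Corollary 3.8.* If $\alpha>b$, then $y$ lies in the range of $A$, condition (2.6) holds, and Theorem 3.2 applies. So assume $\alpha\le b$. Since $r_\lambda\le\tau_\lambda$, and $r_\lambda\ge\frac12$ on $[0,\lambda/(2L)]$,

$$\beta(\lambda)^2\asymp\sum_j\tau_\lambda(\mu_j)^2y_j^2\asymp\lambda^{\alpha/b},\qquad w_n(\lambda)^2\asymp\frac{\sigma^2}n\lambda^{-1/b}.$$

For large $n$ it follows that

$$\bar{\mathcal L}(n)^2\asymp(\sigma^2/n)^{\alpha/(1+\alpha)},\tag{5.13}$$

with constants independent of $\sigma$.

*Part 1.* The value $k=1$ is always admissible, so it suffices to prove the general claim. Choose $\rho$ with $b/(1+\alpha)<\rho<1/k$.

For $\lambda\ge n^{-\rho}$ we have $K(\lambda)\Lambda^2/n\to0$ uniformly. By Theorem 3.7, $\mathcal R_n/\mathcal P_n\to1$ uniformly in this range.

For $\lambda<n^{-\rho}$, both risks are at least their noise parts at $n^{-\rho}$. By Theorem 3.7 with $y=0$, these are both of order $n^{\rho/b-1}$, which is much larger than (5.13). This proves (3.4).

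*Parts 2 and 3.* Take $\mathcal X=\mathbb N$, $\kappa^2=\sum_j\mu_j$, $\nu(\{j\})=\mu_j/\kappa^2$ and $\phi_j=\kappa e_j$. This kernel is bounded and has the prescribed eigenvalues.

The estimator $\hat f_n^\lambda$ lies in the span of the sampled $e_j$. So for every $\lambda$,

$$\mathcal R_n(\lambda)\ge\sum_jy_j^2\Big(1-\frac{\mu_j}{\kappa^2}\Big)^n\ge\frac12\sum_{\mu_j\le\kappa^2/(2n)}y_j^2\ge c\,n^{-\alpha/b},$$

with $c>0$ independent of $\sigma$.

If $\alpha<b-1$, this is of larger order than (5.13). If $\alpha=b-1$, then

$$\liminf_{n\to\infty}\frac{\mathcal L(n)^2}{\bar{\mathcal L}(n)^2}\ge c'\sigma^{-2\alpha/(1+\alpha)},$$

which exceeds one for small $\sigma$. ∎
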